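\documentclass[10pt]{article}
\usepackage{latexsym,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf A Short Proof of the Positive-Overlap Transition in the
Sherrington-Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a result of Agostini, Barra and De Sanctis on the
Sherrington-Kirkpatrick model: for $\beta>1$, a Gaussian external field of
variance $y^2/N$ keeps the average overlap away from zero as $N\to\infty$.
The proof works for every $y>0$, gives an explicit bound, and consists of
two Gaussian integrations by parts. It uses neither the Parisi formula nor
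any other result on spin glasses, only the semicircle law and the norm of a
Gaussian matrix. We also prove the cavity identity of the same authors for
fillable polynomials, at every positive temperature and with error
$O(N^{-1/2})$, from gauge symmetry and the Brascamp-Lieb inequality.
\end{abstract}

\section{Introduction}

The Sherrington-Kirkpatrick (SK) model with no external field is invariant
under a global spin flip, so the overlap $q$ of two replicas has average
zero. At low temperature this symmetry is unstable. Agostini, Barra and
De Sanctis \cite{abd} expressed the instability as a \emph{positive-overlap
transition}: if $\beta>1$, a Gaussian field of variance $y^2/N$ leaves a
strictly positive average overlap in the thermodynamic limit. They state
this for $y=\beta$ (their Corollary~1, deduced from a cavity identity, their
Theorem~1) and for small $y$ (their Theorem~2, deduced from an iterated
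expansion). The result is a counterpart, for the average, of Talagrand's
positivity principle \cite{talabook}.

Both arguments in \cite{abd} reduce the problem to the statement that
$\langle q^2\rangle$ stays away from zero when $\beta>1$. This is the hard
step, and it is quoted from the literature. Toninelli's argument
\cite{toninelli}, built on Guerra's broken replica symmetry bound
\cite{grsb}, separates the free energy from its annealed value, and so
controls an integral of $\langle q^2\rangle$ over the temperature. At a
given $\beta$, the standard proof uses the Parisi formula \cite{parisi}, its
differentiability \cite{panchenko} and the non-triviality of the Parisi
measure; see \cite[Proposition 4.3]{eg}. Here we prove the hard step
directly, and we need no expansion.

We establish the following points:
\begin{enumerate}
\item for $\beta>1$, $\langle q^2\rangle\geq(1-1/\beta)^2-o(1)$, uniformly
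over external fields independent of the couplings;
\item the transition for all $y>0$, which follows from this uniformity by a
linear differential inequality;
\item the cavity identity of \cite{abd} with a rate, by a separate argument.
\end{enumerate}

The new step is the first one, where we test the Gibbs measure against the
resolvent of the coupling matrix near $\beta+1/\beta$. Integrating a
resolvent by parts is a standard device for random matrices \cite{kkp}. The
closest work we know is that of El Alaoui and Gaitonde \cite{eg} and of
Brennecke, Schertzer, Xu and Yau \cite{bsxy}, where the resolvent at this
same point describes the spin correlations for $\beta<1$. We claim novelty
for the argument and not for the constant. Indeed $1-1/\beta$ is the overlap
of the spherical model \cite{ktj}, whose free energy was compared with that
of the SK model by Comets \cite{comets}; and at zero field the bound can
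also be extracted from the optimality conditions for the Parisi measure
\cite{ac}. The second point uses the simplest case of Guerra's streaming
equation \cite{gsum}, which we rederive. The third combines the gauge
transformation of \cite{abd} with a log-concavity observation that we take
from Marinari, Mourrat and Parisi \cite{mmp}, who credit it to earlier work.

Section \ref{def} fixes the notation. Section \ref{main} contains the whole
proof of the transition. Section \ref{cavity} treats the cavity identity and
the existence of the limits, and section \ref{final} concludes.

\section{Model, notations, classical tools}\label{def}

For $\sigma\in\{-1,1\}^N$ let
$$
H_N(\sigma;J)=-\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\ ,
$$
with independent standard Gaussian couplings $J_{ij}$. Given $\beta>0$ and
$h\in\R^N$, we write $\omega_h$ for the average with weights proportional to
$\exp(-\beta H_N(\sigma;J)+h\cdot\sigma)$, and $\Omega_h$ for its product
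over replicas $\sigma^1,\sigma^2,\ldots$ The overlaps are
$q_{ab}=\sigma^a\cdot\sigma^b/N$, and $q=q_{12}$. For $x\geq0$ we put
$$
\langle\cdot\rangle_x=\E\,\Omega_h(\cdot)\ ,\qquad h_i=\sqrt x\,J_i\ ,
$$
where the $J_i$ are further independent standard Gaussians and $\E$ averages
over all the disorder. Spin-flip symmetry gives $\langle q\rangle_0=0$.
At zero field the partition function is $Z_N=\sum_\sigma e^{-\beta H_N}$ and
the pressure is $\alpha_N(\beta)=N^{-1}\E\ln Z_N$.

Let $A$ be the symmetric matrix with $A_{ij}=J_{ij}/\sqrt N$ for $i<j$, and
with independent centered Gaussian diagonal entries of variance $2/N$. Then
$-H_N=\frac12\sigma\cdot A\sigma-\frac12\tr A$, so we may replace $-H_N$ by
$\frac12\sigma\cdot A\sigma$ in the definition of $\omega_h$. The operator
norm is denoted by $\|\cdot\|$.

\subsection{Two classical results}

The first result is the only one quoted in section \ref{main}. It consists
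of Wigner's semicircle law and the convergence of the extreme eigenvalues
\cite[Sections 2.1 and 2.4]{agz}.

\begin{proposition}\label{wigner}
As $N\to\infty$, $\|A\|\to2$ in probability. If $z=w+1/w$ with $w$ non-real
and $|w|>1$, then $N^{-1}\tr(z-A)^{-1}\to1/w$ in probability.
\end{proposition}

The second, needed only in section \ref{cavity}, is a special case of the
Brascamp-Lieb inequality \cite[Theorem 4.1]{bl}.

\begin{proposition}\label{brascamp}
Let $\nu$ be a probability measure on $\R^n$ with density proportional to
$\exp(-|J|^2/2-V(J))$, where $V$ is smooth and convex. Then
$\Var_\nu(v\cdot J)\leq|v|^2$ for every $v\in\R^n$.
\end{proposition}

\section{The jump of the order parameter}\label{main}

\begin{theorem}\label{transition}
Let $\beta>1$. There is a sequence $\varepsilon_N\to0$, depending only on
$\beta$, such that for all $N$ and all $x\geq0$
$$
\langle q\rangle_x\geq\frac{1-e^{-4Nx}}4
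\left[\Big(1-\frac1\beta\Big)^2-\varepsilon_N\right]\ .
$$
In particular, for every $y>0$,
$$
\liminf_{N\to\infty}\,\langle q\rangle_{x=y^2/N}\geq
\frac{1-e^{-4y^2}}4\Big(1-\frac1\beta\Big)^2>0\ .
$$
\end{theorem}

This gives the positivity asserted in both Corollary~1 and Theorem~2 of
\cite{abd}. The existence of the limits is taken for granted there, and we
return to it in section \ref{limits}. The theorem also covers a field that
is removed after the thermodynamic limit, since
$\liminf_N\langle q\rangle_x\geq\frac14(1-1/\beta)^2$ for every fixed $x>0$.

\subsection{The resolvent and the squared overlap}

The following picture motivates the proof but is not used in it. If the
overlap vanished, then from the viewpoint of a Gibbs sample $\sigma$ the
matrix $A$ would look like pure noise plus $\beta\sigma\sigma^T/N$. For
$\beta>1$ such a matrix has an eigenvalue near $\beta+1/\beta>2$ \cite{fp},
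while $A$ has none.

\begin{lemma}\label{square}
Let $\beta>1$ and $\kappa_N=\inf_{h\in\R^N}\E\,\Omega_h(q^2)$. Then
$\liminf_N\kappa_N\geq(1-1/\beta)^2$.
\end{lemma}

\noindent{\bf Proof}
Fix $h\in\R^N$ and $\eta>0$. Let $w=\beta+\mathrm{i}\eta$ and $z=w+1/w$.
Since $|w|>1$, we have $\operatorname{Im}z>0$. Put
$$
G=(z-A)^{-1}\ ,\qquad g=\frac1N\tr G\ ,\qquad
C=\frac1N\,\omega_h(\sigma\sigma^T)\ .
$$
The matrix $G$ is symmetric and $|g|\leq\|G\|\leq1/\operatorname{Im}z$. The
matrix $C$ is positive semidefinite, with $\tr C=1$ and
$\tr C^2=\Omega_h(q^2)\leq1$.

Let $D_{ij}$ be the derivative with respect to $A$ in the direction
$e_ie_j^T+e_je_i^T$. For $F$ smooth and bounded, with bounded derivatives,
Gaussian integration by parts reads $\E[A_{ij}F]=N^{-1}\E[D_{ij}F]$, also
when $i=j$. The operator $D_{ij}$ multiplies the Gibbs probability of
$\sigma$ by $\beta(\sigma_i\sigma_j-NC_{ij})$, and
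$D_{ij}(G\sigma)_j=G_{jj}(G\sigma)_i+G_{ij}(G\sigma)_j$. Therefore
\begin{align*}
\E\tr(CAG)&=\frac1N\sum_{i,j}
\E\big[A_{ij}\,\omega_h\big(\sigma_i(G\sigma)_j\big)\big]\\
&=\frac1{N^2}\sum_{i,j}\E\,\omega_h\Big(
G_{jj}\sigma_i(G\sigma)_i+\sigma_iG_{ij}(G\sigma)_j\\
&\hspace{9em}+\beta(\sigma_j-N\sigma_iC_{ij})(G\sigma)_j\Big)\\
&=\E\Big[g\tr(CG)+\frac1N\tr(CG^2)+\beta\tr(CG)-\beta\tr(C^2G)\Big]\ .
\end{align*}
Since $AG=zG-I$, the left hand side is $z\,\E\tr(CG)-1$, and we obtain the
sum rule
\begin{equation}\label{sumrule}
1=\E\Big[(z-g-\beta)\tr(CG)+\beta\tr(C^2G)-\frac1N\tr(CG^2)\Big]\ .
\end{equation}
For $P$ positive semidefinite and any matrix $B$ one has
$|\tr(PB)|\leq\|B\|\tr P$. Hence
$$
1\leq\E\Big[\|G\|\,\big(|z-g-\beta|+\beta\,\Omega_h(q^2)\big)\Big]
+\frac1{N(\operatorname{Im}z)^2}\ .
$$
Let $d$ be the distance from $z$ to $[-2,2]$. By Proposition \ref{wigner},
$z-g-\beta\to\mathrm{i}\eta$ and $(\|G\|-1/d)_+\to0$ in probability. These
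variables are bounded uniformly in $N$ and do not involve $h$, so
$$
d\leq\eta+\beta\,\E\,\Omega_h(q^2)+o(1)
$$
uniformly in $h$. Thus $\liminf_N\kappa_N\geq(d-\eta)/\beta$. Now let
$\eta\to0$, so that $d\to\beta+1/\beta-2=\beta(1-1/\beta)^2$. $\Box$

\subsection{The external field and the average of the overlap}

Lemma \ref{square} holds in every field, so it remains available while the
field is being switched on. One derivative in $x$ is then enough.

\medskip
\noindent{\bf Proof of Theorem \ref{transition}}
Let $m_i=\omega_h(\sigma_i)$ and $c_{ij}=\omega_h(\sigma_i\sigma_j)$, so
that
$$
\Omega_h(q)=\frac1N\sum_im_i^2\ ,\qquad
\Omega_h(q^2)=\frac1{N^2}\sum_{i,j}c_{ij}^2\ .
$$
With $\partial_j=\partial/\partial h_j$, we have
$\partial_jm_i=c_{ij}-m_im_j$ and $\partial_j^2m_i=-2m_j\,\partial_jm_i$.
Since $|c_{ij}|\leq1$,
$$
\tfrac12\,\partial_j^2(m_i^2)=c_{ij}^2-4c_{ij}m_im_j+3m_i^2m_j^2
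\geq c_{ij}^2-2m_i^2-2m_j^2\ .
$$
For $h_j=\sqrt x\,J_j$, integration by parts gives
$\frac{d}{dx}\E\,m_i^2=\frac12\sum_j\E\,\partial_j^2(m_i^2)$. We average over
$i$ and get
$$
\frac{d}{dx}\langle q\rangle_x\geq
N\big(\langle q^2\rangle_x-4\langle q\rangle_x\big)
\geq N\big(\kappa_N-4\langle q\rangle_x\big)\ ,
$$
where the last step follows by conditioning on the field. Multiplying by
$e^{4Nx}$ and integrating from $\langle q\rangle_0=0$ yields
$\langle q\rangle_x\geq\frac14(1-e^{-4Nx})\kappa_N$. Lemma \ref{square}
completes the proof. $\Box$

\section{The cavity field}\label{cavity}

The transition is now proven. In this section we recover the remaining
theorem of \cite{abd}, which concerns the special value $x=\beta^2/N$. We
write $\langle\cdot\rangle_x^{N,\beta}$ when the size or the temperature
varies.

\subsection{Fillable polynomials and the gauge symmetry}

\begin{definition}
Following \cite{abd}, we call a polynomial $Q$ in the overlaps
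{\bf fillable} by $q_{ab}$, $a\neq b$, if each replica index occurs an even
number of times in each monomial of $q_{ab}Q$.
\end{definition}

\begin{theorem}\label{fill}
Let $\beta>0$ and let $Q$ be fillable by $q_{ab}$. Then
$$
\langle Q\rangle^{N,\beta}_{x=\beta^2/N}
=\langle q_{ab}Q\rangle_0^{N+1,\beta}+O(N^{-1/2})\ ,
$$
with a constant depending only on $Q$ and $\beta$.
\end{theorem}

Turning the field into a new spin shifts $\beta$ by an amount of order
$1/N$. As the energy is of order $N$, the effect of this shift requires an
estimate, which is not given in \cite{abd}. It can be obtained from the
differentiability of the limiting pressure (compare \cite{arguin}). The
observation from \cite{mmp}, that the disorder is log-concave given a Gibbs
sample, gives it more directly.

\begin{lemma}\label{energy}
For all $N$ and $\beta$, $\ \E\Var_{\omega_0}(H_N)\leq(N-1)/2$.
\end{lemma}

\noindent{\bf Proof}
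Let $\mathbf 1=(1,\ldots,1)$. For each $\sigma$, the substitution
$J_{ij}\to J_{ij}\sigma_i\sigma_j$ preserves $Z_N$ and the law of $J$, and
turns $H_N(\sigma;J)$ into $H_N(\mathbf 1;J)$. So the law of $H_N$ under
$\langle\cdot\rangle_0$ is that of the linear function $H_N(\mathbf 1;J)$
under the density proportional to
$$
\exp\big(-|J|^2/2-\beta H_N(\mathbf 1;J)-\ln Z_N\big)\ .
$$
Since $\ln Z_N$ is convex in $J$, Proposition \ref{brascamp} bounds its
variance by $\binom N2/N$. This total variance is at least the mean thermal
variance. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{fill}}
Take $N+1$ spins at zero field and inverse temperature
$\beta^*=\beta\sqrt{1+1/N}$. In the variables
$\rho_i=\sigma_i\sigma_{N+1}$, $i\leq N$,
$$
-\beta^*H_{N+1}(\sigma;J)=-\beta H_N(\rho;J)
+\frac\beta{\sqrt N}\sum_{i\leq N}J_{i,N+1}\,\rho_i\ ,
$$
so $\rho$ is the system of $N$ spins with $x=\beta^2/N$. The overlaps satisfy
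$q_{cd}(\rho)=\sigma^c_{N+1}\sigma^d_{N+1}q_{cd}(\sigma)+O(1/N)$, and since
$Q$ is fillable,
$Q(\rho)=\sigma^a_{N+1}\sigma^b_{N+1}Q(\sigma)+O(1/N)$. By symmetry among
the $N+1$ sites,
$$
\langle Q\rangle^{N,\beta}_{x=\beta^2/N}
=\langle q_{ab}Q\rangle_0^{N+1,\beta^*}+O(1/N)\ .
$$
If $\phi=q_{ab}Q$ involves $s$ replicas, then at every temperature the
Cauchy-Schwarz inequality and Lemma \ref{energy} give
$$
\big|\partial_\beta\langle\phi\rangle_0^{N+1,\beta}\big|
=\Big|\sum_{c=1}^s\E\,\Omega_0\Big(\phi\,
\big(H_{N+1}(\sigma^c)-\omega_0(H_{N+1})\big)\Big)\Big|
\leq s\,\|\phi\|_\infty\sqrt{N/2}\ .
$$
As $0\leq\beta^*-\beta\leq\beta/(2N)$, replacing $\beta^*$ by $\beta$ costs
$O(N^{-1/2})$. $\Box$

\subsection{The limits and the critical point}\label{limits}

Only this subsection relies on earlier results about spin glasses. We use
that $\alpha_N(\beta)$ converges for every $\beta$ \cite{gt}, and that the
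limit is $\ln2+\beta^2/4$ for $\beta\leq1$ \cite{alr}.

\begin{corollary}\label{limit}
For every $\beta>0$ the limits
$$
L(\beta)=\lim_{N\to\infty}\langle q\rangle_{x=\beta^2/N}
=\lim_{N\to\infty}\langle q^2\rangle_0
$$
exist and coincide. Moreover $L(\beta)=0$ for $\beta\leq1$, and
$L(\beta)\geq(1-1/\beta)^2$ for $\beta>1$.
\end{corollary}

\noindent{\bf Proof}
Integration by parts gives
$\alpha_N'=\frac\beta2(1-\langle q^2\rangle_0)$, and Lemma \ref{energy}
gives $0\leq\alpha_N''\leq1/2$. Thus for $0<\delta<\beta$ the derivative
$\alpha_N'(\beta)$ is within $\delta/4$ of
$(\alpha_N(\beta)-\alpha_N(\beta-\delta))/\delta$. Letting $N\to\infty$ and
then $\delta\to0$, we see that $\alpha_N'(\beta)$ converges, and that its
limit is $\beta/2$ if $\beta\leq1$. Now apply Theorem \ref{fill} with $Q=q$,
and Lemma \ref{square}. $\Box$

\medskip
Theorems \ref{transition} and \ref{fill} hold whether or not the other limits
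written in \cite{abd} exist. We note that their existence follows from a
recent preprint of Aronow and Lopatto \cite[Theorem 1.2]{al}, by which
$\langle\phi\rangle_0$ converges for every continuous function $\phi$ of
finitely many overlaps. For the two sides of Theorem \ref{fill} this is
immediate.

For $\langle q\rangle_{x=y^2/N}$ one adds a standard approximation
(compare \cite{arguin}). In the Gibbs weights, replace $h\cdot\sigma$ by its
truncation $X(\sigma)$ to $[-K,K]$. Both $\omega_0(e^{h\cdot\sigma})$ and
$W=\omega_0(e^X)$ are at least $1$ by spin-flip symmetry. So the average
overlap changes by at most $4\,\E\,\omega_0(|e^{h\cdot\sigma}-e^X|)$, which
does not depend on $N$ and vanishes as $K\to\infty$. The new average is
$$
\E\big[W^{-2}\,\Omega_0\big(q\,e^{X(\sigma^1)+X(\sigma^2)}\big)\big]\ .
$$
Approximate $W^{-2}$ uniformly on $[1,e^K]$ by a polynomial in $W$, and
integrate out the variables $h\cdot\sigma^a$, whose covariance is
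$y^2q_{ab}$. The result has the form $\langle\phi\rangle_0$, with $\phi$
continuous and independent of $N$, and hence converges.

\section{Conclusions and outlook}\label{final}

The positive-overlap transition follows from the sum rule (\ref{sumrule})
and one differential inequality. The assumption $\beta>1$ enters once,
through the condition $|w|>1$ in the semicircle law, and the distance from
$\beta+1/\beta$ to the spectrum gives the lower bound on the overlap.

The second part of \cite{abd} computes critical exponents from truncated
expansions, assuming that $L(\beta)$ behaves like a power $\tau^\gamma$ of
$\tau=(\beta^2-1)/2$, and finds $\gamma=2$. Corollary \ref{limit} gives one
side of this with no assumption, namely $L(\beta)\geq(1+o(1))\tau^2$ as
$\tau\to0^+$. We have not addressed the matching upper bound or the
exponents of the higher correlation functions.

\begin{thebibliography}{99}

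\bibitem{abd} A. Agostini, A. Barra, L. De Sanctis, \emph{Positive-overlap
transition and critical exponents in mean field spin glasses},
arXiv:cond-mat/0609254 (2006).

\bibitem{alr} M. Aizenman, J. L. Lebowitz, D. Ruelle, \emph{Some rigorous
results on the Sherrington-Kirkpatrick spin glass model}, Commun. Math.
Phys. {\bf 112}, 3--20 (1987).

\bibitem{agz} G. W. Anderson, A. Guionnet, O. Zeitouni, \emph{An
Introduction to Random Matrices}, Cambridge University Press (2010).

\bibitem{arguin} L.-P. Arguin, S. Chatterjee, \emph{Random overlap
structures: properties and applications to spin glasses}, arXiv:1011.1823.

\bibitem{al} P. M. Aronow, P. Lopatto, \emph{Overlap structure of mixed even
$p$-spin models}, arXiv:2609.17442 (2026).

\bibitem{ac} A. Auffinger, W.-K. Chen, \emph{On properties of Parisi
measures}, arXiv:1303.3573.

\bibitem{bl} H. J. Brascamp, E. H. Lieb, \emph{On extensions of the
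Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation},
J. Funct. Anal. {\bf 22}, 366--389 (1976).

\bibitem{bsxy} C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau, \emph{The two
point function of the SK model without external field at high temperature},
arXiv:2212.14476.

\bibitem{comets} F. Comets, \emph{A spherical bound for the
Sherrington-Kirkpatrick model}, Ast\'erisque {\bf 236}, 103--108 (1996).

\bibitem{eg} A. El Alaoui, J. Gaitonde, \emph{Bounds on the covariance
matrix of the Sherrington-Kirkpatrick model}, arXiv:2212.02445.

\bibitem{fp} D. F\'eral, S. P\'ech\'e, \emph{The largest eigenvalue of rank
one deformation of large Wigner matrices}, Commun. Math. Phys. {\bf 272},
185--228 (2007).

\bibitem{gsum} F. Guerra, \emph{Sum rules for the free energy in the mean
field spin glass model}, Fields Inst. Commun. {\bf 30}, 161--170 (2001).

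\bibitem{grsb} F. Guerra, \emph{Broken replica symmetry bounds in the mean
field spin glass model}, Commun. Math. Phys. {\bf 233}, 1--12 (2003).

\bibitem{gt} F. Guerra, F. L. Toninelli, \emph{The thermodynamic limit in
mean field spin glass models}, Commun. Math. Phys. {\bf 230}, 71--79 (2002).

\bibitem{kkp} A. M. Khorunzhy, B. A. Khoruzhenko, L. A. Pastur,
\emph{Asymptotic properties of large random matrices with independent
entries}, J. Math. Phys. {\bf 37}, 5033--5060 (1996).

\bibitem{ktj} J. M. Kosterlitz, D. J. Thouless, R. C. Jones, \emph{Spherical
model of a spin-glass}, Phys. Rev. Lett. {\bf 36}, 1217--1220 (1976).

\bibitem{mmp} E. Marinari, J.-C. Mourrat, G. Parisi, \emph{The
Edwards-Anderson model in large dimension}, arXiv:2612.39737 (2026).

\bibitem{panchenko} D. Panchenko, \emph{On differentiability of the Parisi
formula}, Electron. Commun. Probab. {\bf 13}, 241--247 (2008).

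\bibitem{talabook} M. Talagrand, \emph{Spin Glasses: A Challenge for
Mathematicians}, Springer (2003).

\bibitem{parisi} M. Talagrand, \emph{The Parisi formula}, Ann. of Math.
{\bf 163}, 221--263 (2006).

\bibitem{toninelli} F. L. Toninelli, \emph{About the Almeida-Thouless
transition line in the Sherrington-Kirkpatrick mean field spin glass model},
arXiv:cond-mat/0207296 (2002).

\end{thebibliography}

\end{document}
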